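# Limits of Approximate Risk Assessment for Stealthy Attacks on Uncertain Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately the risk of stealthy data injection attacks on a stable uncertain linear system can be computed. The risk is the maximum expected loss of Anand, Teixeira and Ahlén, whose semidefinite program covers only attacks that evade detection in every sampled scenario. We allow all attacks. Suppose that the uncertainty changes the performance cost of an attack by at most a fixed factor, as happens when only the detector is uncertain. We show that $K$ sinusoids then achieve a fraction $1-(\ln\ln K+O(1))/\ln K$ of the risk, and we construct systems on which they achieve no more. For a scenario list of bit length $L$ and a fixed number of attack channels, this gives a $(1-\varepsilon)$-approximation in time $L^{(1/\varepsilon)^{(1+o(1))/\varepsilon}}$. Our main result is a matching lower bound. Under the Exponential Time Hypothesis, no deterministic algorithm can replace $1+o(1)$ by a constant below one, even with one attack channel and a known plant. If either the factor or the number of channels is unrestricted, approximating the risk of $N$ scenarios within $N^{1-c}$ is NP-hard for every $c\in(0,1)$.

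## I. Introduction

An operator who allocates protection by risk needs to know how accurate the risk figures are. When the adversary has an imperfect model, an attack may succeed on some possible systems and raise an alarm on others. Anand, Teixeira and Ahlén [1] measure this risk by the maximum expected loss, an extension of the output-to-output gain (OOG) of [2]. They obtain a semidefinite program (SDP) in two steps: they require stealth for every value of the uncertainty, and they sample the uncertainty. The first step can reduce the value by an arbitrary factor. We ask what it costs to do without it. Three lines of work are closely related.

Firstly, [1] calls its problem NP-hard in general by reference to robust optimization. It gives neither a reduction nor an approximation ratio. Later work treats an adversary who knows the realized model [3], or replaces the uncertain problem by a worst-case proxy [4]; see also the review [5]. We know of no earlier approximation guarantee or inapproximability result for the maximum expected loss.

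Secondly, replacing a mixture by a few random samples is a standard device [6]. The closest result is the mixture selection framework of Cheng et al. [7]. For bounded matrices and objectives such as a price times the probability of a sale, it achieves additive error $\varepsilon$ with $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples, and it excludes a fully polynomial scheme. We borrow the sampling idea. Here the detector gains have no bound and the error is relative, and exponentially many samples turn out to be necessary.

Thirdly, our lower bound starts from the probabilistically checkable proofs of Moshkovitz and Raz [8], and decodes lists of labels in the manner of [9]. It also uses Sparre Andersen's identity for random walks [10] and Nisan's generator [11]. The new ingredient is a random detector for which that identity gives matching upper and lower bounds.

The contributions are as follows.

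1. For systems of bounded performance spread (Definition 2.1), we find the worst-case fraction of the risk that $K$ sinusoids achieve, including the leading constant of the error.
2. For finitely many scenarios, with the spread and the number of attack channels fixed, we give a polynomial-time approximation scheme. Under the Exponential Time Hypothesis (ETH), its exponent $(1/\varepsilon)^{(1+o(1))/\varepsilon}$ is optimal up to the $o(1)$ term.
3. We show that if either restriction is removed, the trivial approximation factor $N$ is essentially optimal unless P = NP.

Section II describes the system and Section III states the problem. Section IV presents the results, Section V constructs the extremal example, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* We write $H_m=\sum_{i=1}^m 1/i$, $t_+=\max(t,0)$ and $[n]=\{1,\dots,n\}$. The indicator function is $\mathbb I$, and $\infty\cdot0=0$. Signal norms are $\ell_2$ norms, and $\ell_{2e}$ is the set of all signals on $k\ge0$. For a nonnegative vector $\xi$, $|\xi|$ is the sum of its entries.

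## II. Problem background

We use the model of [1]. A plant is connected to a controller, and a detector observes the loop without acting on it. Under an attack $a[k]\in\mathbb R^{n_a}$, the closed loop is

$$
\begin{aligned}
x[k+1]&=A(\delta)x[k]+B(\delta)a[k],\qquad x[0]=0,\\
y_p[k]&=C_p(\delta)x[k]+D_p(\delta)a[k],\\
y_r[k]&=C_r(\delta)x[k]+D_r(\delta)a[k].
\end{aligned}\tag{1}
$$

Here $y_p$ is the performance output and $y_r$ is the residual. The real matrices depend measurably on a random parameter $\delta\in\Omega$. The adversary knows the law of $\delta$ but not its value.

**Assumption 2.1.** $A(\delta)$ is Schur stable for every $\delta\in\Omega$. ◁

Write $p_a(\delta)=\|y_p\|^2$ and $r_a(\delta)=\|y_r\|^2$. The attack is stealthy at $\delta$ if $r_a(\delta)\le1$. Let $G_p(z,\delta)$ and $G_r(z,\delta)$ be the transfer matrices from $a$ to the two outputs.

**Definition 2.1 (Performance spread).** The system has spread at most $\kappa\ge1$ if there is a measurable Hermitian $W(\omega)\succeq0$ such that

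$$W(\omega)\preceq G_p(e^{\mathrm i\omega},\delta)^*G_p(e^{\mathrm i\omega},\delta)\preceq\kappa W(\omega)\quad\text{for all }\omega,\delta.\qquad◁$$

If only the detector is uncertain, then $G_p$ does not depend on $\delta$ and $\kappa=1$. The spread is also finite if $\Omega$ is compact, the matrices are continuous, and $G_p$ has full column rank on the unit circle. No condition is placed on $G_r$.

## III. Problem formulation

**Definition 3.1 (Maximum expected loss [1]).** The risk is

$$\gamma=\sup_{a\in\ell_{2e}}\mathbb E\Big[p_a(\delta)\,\mathbb I\big(r_a(\delta)\le1,\ \lim_{k\to\infty}x[k]=0\big)\Big].\tag{2}$$

In the *scenario problem*, $\delta$ is uniform on a list of $N$ models (1) with rational matrices. Repetitions are allowed, and $L$ is the bit length of the list. A *$(1-\varepsilon)$-approximation* is a number in $[(1-\varepsilon)\gamma,\gamma]$, or the answer $\infty$ when $\gamma=\infty$. All algorithms below are deterministic.

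The SDP of [1] maximizes over attacks that are stealthy in all $N$ scenarios, and its value can be far below $\gamma$. For instance, let $p_a=\|a\|^2$ in every scenario. Let $r_a=\|a\|^2$ in all but one, where $r_a=\Lambda\|a\|^2$ with $\Lambda>1$. The SDP gives $1/\Lambda$, whereas $\gamma\ge1-1/N$.

We therefore ask for the least time in which $\gamma$ itself can be approximated.

## IV. Limits of risk assessment

### A. Approximating the attack by sinusoids

A *tone* is a pair $\tau=(\omega,v)\in[0,\pi]\times\mathbb C^{n_a}$. Define

$$p_\tau(\delta)=\|G_p(e^{\mathrm i\omega},\delta)v\|^2,\qquad r_\tau(\delta)=\|G_r(e^{\mathrm i\omega},\delta)v\|^2.$$

With $J(p,r)=\mathbb E[p(\delta)\,\mathbb I(r(\delta)\le1)]$, the risk from $K$ tones is

$$\gamma_K=\sup_{\tau_1,\dots,\tau_K}J\Big(\sum_{l=1}^Kp_{\tau_l},\ \sum_{l=1}^Kr_{\tau_l}\Big).$$

Zero amplitudes are allowed, so $\gamma_K$ is nondecreasing in $K$. We first relate tones to actual attacks.

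**Lemma 4.1.** The risk $\gamma$ is the supremum of $J(p_a,r_a)$ over finitely supported attacks. Moreover, $\gamma_K\le\gamma$ for every $K$.

*Proof.* See Appendix A.1. ∎

The next lemma is a consequence of classical fluctuation theory. Its upper bound leads to the algorithm, and its lower bound leads to the hardness result.

**Lemma 4.2.** Let $X_1,X_2,\dots\ge0$ be i.i.d. with mean $s<1$, and let $\bar X_m$ be the average of the first $m$. Then

$$\ln\frac{\mathbb E(1-X_1)_+}{1-s}\ \le\ \sum_{m\ge1}\frac{\mathbb P(\bar X_m>1)}{m}\ \le\ \ln\frac1{1-s}.\tag{3}$$

*Proof.* Let $S_m=\sum_{i\le m}(X_i-1)$ and $\nu=\min\{m\ge1:S_m\le0\}$. Sparre Andersen's identity [10, Section XII.7] states that, for any random walk and $0\le t<1$,

$$\sum_{m\ge0}t^m\,\mathbb P(\nu>m)=\exp\Big(\sum_{m\ge1}\frac{t^m}{m}\,\mathbb P(S_m>0)\Big).$$

Letting $t\uparrow1$ shows that the sum in (3) equals $\ln\mathbb E\nu$.

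Every step is at least $-1$, so $S_{\min(\nu,m)}\ge-1$. Wald's identity gives $(1-s)\mathbb E\min(\nu,m)\le1$, and hence $\mathbb E\nu\le1/(1-s)$. Applying Wald's identity to $\nu$ now gives

$$(1-s)\mathbb E\nu=\mathbb E[-S_\nu]\ge\mathbb E[-S_1\mathbb I(\nu=1)]=\mathbb E(1-X_1)_+.\qquad∎$$

**Theorem 4.3.** Suppose that the spread is at most $\kappa$. Then $\gamma_1\ge\gamma/(2\kappa)$. For $K\ge2\lceil\kappa\rceil$ and $H=H_{\lfloor K/\lceil\kappa\rceil\rfloor}$,

$$\gamma_K\ge\Big(1-\frac{\ln H+3}{H}\Big)_+\gamma.\tag{4}$$

*Proof.* See Appendix A.2. ∎

These bounds do not depend on the order of the system, its stability margin, or the law of $\delta$. If only the detector is uncertain, one sinusoid already achieves half of the risk. The convergence in (4) is very slow, and the next theorem shows that this is unavoidable.

**Theorem 4.4.** Fix $\kappa\ge1$. Let $\rho_K$ be the infimum of $\gamma_K/\gamma$ over systems with spread at most $\kappa$ and $0<\gamma<\infty$. As $K\to\infty$,

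$$\rho_K=1-\frac{\ln\ln K+O(1)}{\ln K}.$$

The same formula holds for the subclass with $n_a=1$ in which only the detector is uncertain.

*Proof.* The lower bound follows from (4), since $H=\ln K+O(1)$. The upper bound is given by the example in Section V. ∎

In words, $(1/\varepsilon)^{(1+o(1))/\varepsilon}$ sinusoids are necessary and sufficient to guarantee a fraction $1-\varepsilon$ of the risk.

### B. The cost of computing the risk

Optimizing over the tones gives an approximation scheme.

**Theorem 4.5.** Fix $n_a$ and $\kappa$. For scenario problems with $n_a$ attack channels and spread at most $\kappa$, a $(1-\varepsilon)$-approximation can be computed in time

$$L^{(1/\varepsilon)^{(1+o(1))/\varepsilon}},$$

where $o(1)$ tends to zero with $\varepsilon$ and does not depend on the instance.

*Proof.* See Appendix A.3. ∎

Theorem 4.4 leaves room for faster methods that do not use sinusoids. The main theorem excludes them. We use ETH in the following form [12]: 3-SAT with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$.

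**Theorem 4.6.** Assume ETH and let $c\in(0,1)$. No algorithm, given a scenario problem and a sufficiently small rational $\varepsilon>0$, computes a $(1-\varepsilon)$-approximation in time

$$L^{O\left((1/\varepsilon)^{(1-c)/\varepsilon}\right)}.$$

This holds even if $n_a=1$, the plant is a known delay line, and the only uncertain matrix is the gain of a static detector.

*Proof.* See Appendix A.6. ∎

Neither restriction in Theorem 4.5 can be dropped.

**Proposition 4.7.** For every $c\in(0,1)$, approximating the scenario problem within a factor $N^{1-c}$ is NP-hard in each of the following cases:

1. $n_a=1$, and the spread is unrestricted.
2. Only the detector is uncertain, and $n_a$ is unrestricted.

*Proof.* See Appendix A.7. ∎

A factor $N$ is always available. If $g$ is the largest OOG of a single scenario, then $g/N\le\gamma\le g$.

## V. An extremal example

We first define a random test that the uniform vector always passes, and that penalizes every vector far from uniform. We then implement it as a detector.

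Fix $n\ge3$, and put $R=\lceil\log_2n\rceil$, $\bar m=nR^2$ and $\bar H=H_{\bar m}$. Draw the following independently:

- $\theta$, uniform on $\{0,1/R,\dots,(R-1)/R\}$;
- $m\in[\bar m]$, with probability $1/(m\bar H)$;
- $g_1,g_2,\dots$, uniform on $[n]$.

For $\xi\in\mathbb R^n_{\ge0}$, the *uniformity test* and its value are

$$\Phi(\xi)=(1-\theta)|\xi|+\theta\,\frac nm\sum_{l=1}^m\xi_{g_l},\qquad V(\xi)=|\xi|\,\mathbb P(\Phi(\xi)\le1).\tag{5}$$

Every outcome of $\Phi$ is a linear form whose coefficients are at least $1/R$, and $\Phi(1/n,\dots,1/n)=1$. For $\xi\ne0$, let

$$d(\xi)=\sum_{g=1}^n\Big(\frac1n-\frac{\xi_g}{|\xi|}\Big)_+.$$

This is the total variation distance between $\xi/|\xi|$ and the uniform distribution.

**Lemma 5.1.** For all $\xi\ge0$, $V(\xi)\le1$. If $\xi\ne0$ and $d(\xi)>0$, then

$$V(\xi)\le\exp\Big(-\frac{\ln(d(\xi)\ln n)-2}{\bar H}\Big).$$

*Proof.* See Appendix A.4. ∎

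Since $\bar H=\ln n+O(\ln\ln n)$, the lemma gives

$$d(\xi)\ge\tfrac13\quad\Longrightarrow\quad V(\xi)\le1-\frac{\ln\ln n-O(1)}{\ln n}.\tag{6}$$

**The system.** Take $n=24K$. The plant is a delay line with state $(a[k-1],\dots,a[k-n])$, attacked through its single actuator. The state is measured, the controller is zero, and $y_p[k]=a[k-1]$. The detector computes the sliding Fourier coefficients

$$q_g[k]=\frac1n\sum_{t=1}^ne^{2\pi\mathrm igt/n}a[k-t],\qquad g\in[n].$$

The uncertainty is the outcome $\Phi(\xi)=\sum_gF_g\xi_g$ of the test. The residual stacks the real and imaginary parts of all $\sqrt{F_g}\,q_g$.

For a finitely supported attack, put $\xi_g=\|q_g\|^2$. Then $r_a=\Phi(\xi)$, and Parseval's identity gives $p_a=|\xi|$. Thus $\gamma\le1$ by Lemmas 4.1 and 5.1. A unit impulse gives $\xi_g=1/n$ for all $g$, so $\gamma=1$.

**The value of $K$ tones.** A tone $(\omega,v)$ contributes $|v|^2(\varphi_g(\omega)+\varphi_g(-\omega))/2$ to $\xi_g$, where

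$$\varphi_g(\omega)=\Big|\frac1n\sum_{t=1}^ne^{\mathrm it(2\pi g/n-\omega)}\Big|^2,\qquad\sum_g\varphi_g(\omega)=1.$$

If the circular distance from $\omega$ to $2\pi g/n$ is $2\pi t/n>0$, then

$$\varphi_g(\omega)\le\frac1{n^2\sin^2(\pi t/n)}\le\frac1{4t^2}.$$

At most four indices have $t<2$. The others have total weight at most $2\sum_{t\ge2}1/(4t^2)<1/3$.

Hence any $K$ tones place at least $2/3$ of $|\xi|$ on at most $8K=n/3$ indices. Unless $\xi=0$, this gives $d(\xi)\ge1/3$. By (6),

$$\gamma_K\le1-\frac{\ln\ln K-O(1)}{\ln K},$$

which completes the proof of Theorem 4.4.

## VI. Conclusion and future work

For a fixed performance spread and a fixed number of attack channels, the scenario risk can be approximated to any fixed accuracy in polynomial time, without requiring stealth in every scenario. Under ETH, the best exponent is $(1/\varepsilon)^{(1+o(1))/\varepsilon}$. Both sides of this result come from the two inequalities in (3).

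The lower bounds are asymptotic and worst-case, and they use systems of growing order with many residual channels. The cost of the problem at a fixed system order remains open, as does the $O(1)$ term in Theorem 4.4.

## Appendix

### A.1. Proof of Lemma 4.1

Let $\gamma'$ be the supremum over finitely supported attacks. The state vanishes after such an attack by stability, so $\gamma'\le\gamma$.

Conversely, take $a\in\ell_{2e}$, and let $a^T$ equal $a$ on $[0,T)$ and zero afterwards. Fix a $\delta$ for which the indicator in (2) is one. Stability gives

$$r_{a^T}(\delta)\le1+C(\delta)\|x[T]\|^2\to1,$$

and causality gives $\liminf_Tp_{a^T}(\delta)\ge p_a(\delta)$. For $0<\lambda<1$, the attack $\sqrt\lambda\,a^T$ is therefore stealthy at $\delta$ for all large $T$. By Fatou's lemma, $\gamma'$ is at least $\lambda$ times the expectation in (2). Hence $\gamma'=\gamma$.

Call a pair $(p,r)$ *admissible* if $J(tp,tr)\le\gamma$ for all $t>0$. Finitely supported attacks give admissible pairs. A pointwise limit of admissible pairs $(p_j,r_j)$ is admissible, because for $0<\lambda<1$ Fatou's lemma gives

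$$\lambda J(tp,tr)\le\liminf_jJ(\lambda tp_j,\lambda tr_j).$$

Consider tones with distinct frequencies in $(0,\pi)$. Apply the attack

$$a[k]=\sqrt{2/T}\,\sum_l\operatorname{Re}(v_le^{\mathrm i\omega_lk}),\qquad0\le k<T,$$

followed by zero. For fixed $\delta$, each output is its steady-state response on $[0,T)$ plus transients of energy $O(1/T)$. Cross terms between frequencies vanish as $T\to\infty$. The output energies thus converge to $\sum_lp_{\tau_l}(\delta)$ and $\sum_lr_{\tau_l}(\delta)$, so this pair is admissible. Arbitrary frequencies follow by continuity and a second pointwise limit. ∎

### A.2. Proof of Theorem 4.3

*Step 1 (An attack is a mixture of tones).* Let $a$ be finitely supported, with Fourier transform $\hat a$. Put $w(\omega)=\hat a(\omega)^*W(\omega)\hat a(\omega)$ and $w_0=\frac1\pi\int_0^\pi w$. If $w_0=0$, then $p_a=0$ and the attack can be ignored.

Otherwise, draw $\omega\in[0,\pi]$ with density $w/(\pi w_0)$, and set $v=\hat a(\omega)\sqrt{w_0/w(\omega)}$. Note that $G_p\hat a=0$ wherever $w=0$. By Parseval's identity, the random tone $\tau=(\omega,v)$ satisfies, for every $\delta$,

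$$\mathbb E_\tau p_\tau=p_a,\qquad\mathbb E_\tau r_\tau\le r_a,\qquad w_0\le p_\tau\le\kappa w_0.\tag{7}$$

In particular, $\operatorname{Var}_\tau p_\tau\le\kappa w_0p_a\le\kappa p_a^2$.

*Step 2 (One tone).* This is the classical argument that twice an average of p-values is a p-value [13]. We may assume $\gamma_1<\infty$. Scaling a tone from Step 1 by $t^{-1/2}$ gives

$$(w_0/t)\,\mathbb P_\delta(r_\tau\le t)\le\gamma_1\quad\text{for all }t>0,$$

and in particular $\gamma_1>0$. Let $S=\{\delta:r_a\le1\}$ have probability $\alpha$. Then

$$\mathbb E_\delta[r_\tau\mathbb I(\delta\in S)]\ge\int_0^\infty\Big(\alpha-\frac{t\gamma_1}{w_0}\Big)_+dt=\frac{\alpha^2w_0}{2\gamma_1}.$$

The average of the left side over $\tau$ is at most $\alpha$ by (7). Thus $\alpha w_0\le2\gamma_1$, and $J(p_a,r_a)\le\kappa w_0\alpha\le2\kappa\gamma_1$.

*Step 3 (A random number of tones).* Put $b=\lceil\kappa\rceil$ and $s=1-1/H$. Choose $m\in[\lfloor K/b\rfloor]$ with probability $1/(mH)$. Draw $bm$ independent tones as in Step 1, and let $\bar p,\bar r$ be the averages of their functions $p_\tau,r_\tau$. After rescaling the amplitudes, $(s\bar p,s\bar r)$ is produced by at most $K$ tones.

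Fix $\delta\in S$ and split the tones into $m$ blocks of size $b$. Let $X_i$ be $s$ times the average of $r_\tau(\delta)$ over block $i$. Its mean is at most $s$, so Lemma 4.2 gives

$$\mathbb P(s\bar r>1)\le\frac1H\ln\frac1{1-s}=\frac{\ln H}H.$$

Given $m$, the variance bound yields $\mathbb E(p_a-\bar p)_+=\frac12\mathbb E|p_a-\bar p|\le p_a/(2\sqrt m)$. Averaging over $m$ bounds this by $2p_a/H$. Since

$$\bar p\,\mathbb I(s\bar r\le1)\ge p_a\mathbb I(s\bar r\le1)-(p_a-\bar p)_+,$$

we obtain

$$\mathbb E[s\bar p\,\mathbb I(s\bar r\le1)]\ge s\Big(1-\frac{\ln H+2}H\Big)p_a\ge\Big(1-\frac{\ln H+3}H\Big)p_a.$$

Integrate over $\delta\in S$ and exchange the expectations. This gives $\gamma_K\ge(1-(\ln H+3)/H)\,J(p_a,r_a)$. Both claims now follow from Lemma 4.1. ∎

### A.3. Proof of Theorem 4.5

We use two standard results of real algebraic geometry [14]. Given $s$ integer polynomials in $D$ variables, of degree at most $d$ and bit size at most $b$, their realizable sign patterns can be listed in time $b^{O(1)}(sd)^{O(D)}$. Within the same bound, the projection onto one coordinate of a set defined by sign conditions on them can be described by univariate polynomials.

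By (4), we can choose $K=(1/\varepsilon)^{(1+o(1))/\varepsilon}$ such that $\gamma_K\ge(1-\varepsilon+\varepsilon^2)\gamma$. It then suffices to compute a $(1-\varepsilon^2)$-approximation of $\gamma_K$.

Describe each tone by the point $(\cos\omega,\sin\omega)$ of the upper unit semicircle and by the real and imaginary parts of $v$. This uses $D=K(2n_a+2)$ variables. In scenario $i$, the total energies $p_i,r_i$ are rational functions of these variables. Their denominators are products of terms $|\det(e^{\mathrm i\omega_l}I-A_i)|^2$, which are positive by stability.

Clear denominators and list the realizable sets $S=\{i:r_i\le1\}$. For each such $S$, consider the set of real $t$ for which some $K$ tones satisfy

$$r_i\le1\quad(i\in S),\qquad Nt\le\sum_{i\in S}p_i.$$

The largest supremum of these sets is $\gamma_K$. All degrees and bit sizes are polynomial in $KL$, so the sets can be described by univariate polynomials in total time $(KL)^{O(D)}$.

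Root isolation decides whether each supremum is zero or infinite, and otherwise approximates it from below with relative error $\varepsilon^2$. This takes time polynomial in the size of the description and $\log(1/\varepsilon)$. For fixed $n_a$, the total time is $L^{O(K\log K)}$, which has the stated form. ∎

### A.4. Proof of Lemma 5.1

Assume $\xi\ne0$. Put $s=|\xi|$, $d=d(\xi)$ and $Z_l=n\xi_{g_l}/s$. The $Z_l$ are i.i.d. in $[0,n]$, with mean one, variance at most $n$, and $\mathbb E(1-Z_1)_+=d$. Also,

$$\Phi(\xi)=s\big(1+\theta(\bar Z_m-1)\big).$$

For $u\ge0$, define the nonincreasing function $Q(u)=\mathbb P(\theta(\bar Z_m-1)>u)$.

*Step 1 (Scaling the attack up does not help).* If $s\le1$, write $s=1/(1+u)$. Then

$$V(\xi)=\frac{1-Q(u)}{1+u}.\tag{8}$$

If $s>1$, passing the test requires both $\theta\ge1-1/s$ and $\bar Z_m<1$. These events are independent, and the first has probability at most $1/s$. Hence

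$$V(\xi)\le\mathbb P(\bar Z_m<1)\le1-Q(1/R).\tag{9}$$

In both cases $V(\xi)\le1$.

*Step 2 (The probability of an alarm).* Let $d>0$ and $1/R\le u\le1$. For fixed $\theta>0$, apply Lemma 4.2 to $X_l=\theta Z_l/(\theta+u)$. The mean is $\theta/(\theta+u)$ and $\mathbb E(1-X_1)_+\ge d$, so

$$\sum_{j\ge1}\frac1j\,\mathbb P\big(\theta(\bar Z_j-1)>u\big)\ge\ln\frac{d(\theta+u)}u.$$

This also holds for $\theta=0$, because $d\le1$. By Chebyshev's inequality, the terms with $j>\bar m$ sum to at most $\sum_{j>\bar m}n/(j^2u^2)\le1$. Moreover,

$$\mathbb E\ln(\theta+u)\ge\frac1R\ln\frac{R!}{R^R}\ge-1.$$

Averaging over $\theta$ gives

$$Q(u)\ge\frac{\ln(d/u)-2}{\bar H}.\tag{10}$$

*Step 3 (All amplitudes).* Put $\eta=(\ln(d\ln n)-2)/\bar H$, and note that $R\ge\ln n$ and $\bar H\ge\ln n$. There are three cases.

- Suppose that $s>1$, or that $s\le1$ and $u<1/R$. Then (8)–(10) give $V(\xi)\le e^{-Q(1/R)}\le e^{-\eta}$.
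- Suppose that $1/R\le u\le1$. Then (8) gives $V(\xi)\le e^{-Q(u)-u/2}$. Since $u\bar H/2-\ln u\ge1+\ln(\bar H/2)\ge\ln\bar H$, inequality (10) gives $Q(u)+u/2\ge\eta$.
- Suppose that $u>1$. Then $V(\xi)\le1/2<e^{-\eta}$, because $\eta\le(\ln\bar H)/\bar H\le1/e$. ∎

### A.5. Realizing linear forms by a control system

The two hardness proofs use the following construction.

**Lemma A.1.** Given nonnegative rational row vectors $P_i,F_i\in\mathbb Q^M$, $i\in[N]$, one can construct in polynomial time a scenario problem with $n_a=1$ and

$$\gamma=\sup_{\zeta\in\mathbb R^M_{\ge0}}\frac1N\sum_{i=1}^NP_i\zeta\;\mathbb I(F_i\zeta\le1).\tag{11}$$

The plant is a delay line and the detector is static. If all $P_i$ are equal, only the detector gain is uncertain.

*Proof.* Use a delay line of length $2M-1$, with measured state and zero controller. Let $\psi_1,\dots,\psi_M$ be the Lagrange basis polynomials for the nodes $j/(M+1)$, $j\in[M]$. Define

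$$h_j(z)=z^{-M}\psi_j\big((z+z^{-1})/2\big).$$

The output $h_ja$ is a linear function of the state, with rational coefficients of polynomial bit size.

A nonnegative rational $\alpha/\beta$ is a sum of polynomially many rational squares: write it as $\alpha\beta/\beta^2$ and expand $\alpha\beta$ in binary, each power of two being a square or a sum of two squares. We can therefore stack rational multiples of the signals $h_ja$, padded with zero rows, so that in scenario $i$

$$p_a=P_i\zeta,\qquad r_a=F_i\zeta,\qquad\text{where }\zeta_j=\|h_ja\|^2.$$

By Lemma 4.1, this proves "$\le$" in (11).

The tone with $\cos\omega=j/(M+1)$ and amplitude $\sqrt{\zeta_j}$ contributes $\zeta_j$ to coordinate $j$ and zero to the others. Thus $M$ tones realize any $\zeta\ge0$, and $\gamma_M\le\gamma$ proves "$\ge$". ∎

### A.6. Proof of Theorem 4.6

Before the proof, we state the two results that it uses. A *2-CSP* consists of variables taking labels in an alphabet $\Sigma$, and of $n$ constraints. Each constraint lists the allowed label pairs for two distinct variables.

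**Theorem A.2 (Moshkovitz and Raz [8]).** For every $s_0>0$, there is a polynomial-time map from 3-SAT formulas with $\mu$ clauses to 2-CSPs with $\mu^{1+o(1)}$ constraints and an alphabet whose size depends only on $s_0$. Satisfiable formulas give satisfiable instances. For unsatisfiable formulas, no labeling satisfies more than a fraction $s_0$ of the constraints.

**Theorem A.3 (Nisan [11]).** For every constant $C$, there is a polynomial-time generator that stretches $O(\log^2n)$ random bits to $n^C$ bits with the following property. For every read-once branching program of width and length at most $n^C$, replacing uniform bits by the generator's output changes the acceptance probability by at most $1/(2n)$.

*Proof of Theorem 4.6.* Fix a prime $q\ge64/c$, and apply Theorem A.2 with $s_0=1/(4q^2)$. By repeating all constraints equally often, assume $n\ge\mu$. Assume also that each constraint has an allowed pair, since otherwise the formula is unsatisfiable. Choose an integer

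$$D=(1+o(1))\frac{\ln n}{\ln\ln n}.$$

Throughout the proof, $n$ is sufficiently large.

*Step 1 (A short list of uniformity tests).* Let the entries of $\xi\ge0$ be multiples of $n^{-2}$, with $|\xi|\le R$. Each of the at most $\bar m+2$ random choices in (5) can be made from $O(\log n)$ bits, with total variation error $n^{-4}$.

A branching program can read these bits once and decide whether $\Phi(\xi)\le1$. It stores $\theta$, $m$, the current block of bits, and the partial sum of the $\xi_{g_l}$. Its width and length are polynomial in $n$.

Enumerate the seeds in Theorem A.3. This gives a list of $2^{O(\log^2n)}$ outcomes of $\Phi$, independent of $\xi$, whose passing frequency is within $1/n$ of $\mathbb P(\Phi(\xi)\le1)$ for every such $\xi$. Let $V'$ be defined as $V$, using this list.

For arbitrary $\xi\ge0$, let $\xi'$ be $\xi$ rounded down to multiples of $n^{-2}$. Then $\Phi(\xi')\le\Phi(\xi)$ and $|\xi'|\ge|\xi|-1/n$. If $|\xi|>R$, no test is passed. In all cases,

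$$V'(\xi)\le V(\xi')+\frac{R+1}n=V(\xi')+o(1/D).\tag{12}$$

*Step 2 (The instance).* Let $\zeta$ have one coordinate for each constraint and each of its allowed pairs, and let $M$ be the number of coordinates. Let $\xi_e$ be the sum of the coordinates of constraint $e$, so that $|\xi|=|\zeta|$. Let $\zeta(v,\sigma)$ be the sum of the coordinates that give variable $v$ the label $\sigma$.

Identify $\Sigma$ with a subset of $\mathbb F_q^t$, where $t=\lceil\log_q|\Sigma|\rceil$. The performance form is $|\zeta|$ in every scenario. The residual form is chosen as follows.

- With probability $1-16/D$, use $\Phi(\xi)$ for a uniform entry of the list from Step 1.
- With probability $16/D$, use a *label test*. Choose uniformly a constraint, one of its two variables $v$, and an affine map $h:\mathbb F_q^t\to\mathbb F_q$. The form is
$$|\zeta|+nM\sum_{\sigma:\,h(\sigma)=0}\zeta(v,\sigma).$$

Repeat scenarios to make them equally likely, and apply Lemma A.1. The construction time and the length $L$ are at most $2^{O(\log^2n)}|\Sigma|^{O(1)}$. The events $h(\sigma)=0$ have probability $1/q$ and are pairwise independent.

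*Step 3 (Satisfiable formulas).* Take a labeling that satisfies every constraint. For each constraint, put mass $1/n$ on the pair that the labeling selects. Then $|\zeta|=1$ and $\xi$ is uniform, so all uniformity tests are passed. A label test fails only if $h$ vanishes at the label of $v$. Hence

$$\gamma\ge1-\frac{16}{qD}.\tag{13}$$

*Step 4 (Unsatisfiable formulas).* We claim that

$$\gamma\le1-\frac{1-o(1)}D.\tag{14}$$

Fix $\zeta\ge0$. Its value is at most $|\zeta|$, so we may assume $|\zeta|\ge1/2$. Passing a label test requires $|\zeta|\le1$. The value of $\zeta$ is therefore at most

$$\Big(1-\frac{16}D\Big)V'(\xi)+\frac{16}D\,\mathbb P(\text{the label test is passed}).\tag{15}$$

Define the list $\mathcal L(v)=\{\sigma:\zeta(v,\sigma)>1/(nM)\}$. A label test at $v$ fails if $h$ vanishes anywhere on $\mathcal L(v)$. Call $v$ *crowded* if its list has at least $q$ labels. Inclusion–exclusion on $q$ of these labels shows that a test at a crowded variable fails with probability at least $1-\binom q2/q^2\ge1/2$.

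Suppose first that at least a quarter of the constraints have a crowded variable. Then the label test fails with probability at least $1/16$. By (12) and Lemma 5.1, $V'(\xi)\le1+o(1/D)$. Thus (15) is at most $1-(1-o(1))/D$.

Suppose next that fewer than a quarter do. Call a constraint *supported* if it has an allowed pair with both labels in the respective lists. If at least half of the constraints were supported, more than a quarter would be supported and have no crowded variable. Choosing a uniform label from each nonempty list would then satisfy, in expectation, more than a fraction $1/(4q^2)=s_0$ of the constraints. This is impossible, so more than half are unsupported.

Every coordinate of an unsupported constraint uses a label outside the corresponding list, and is thus at most $1/(nM)$. The unsupported constraints therefore carry total mass at most $1/n$. Since $|\xi'|\ge1/4$,

$$d(\xi')\ge\frac12-\frac4n\ge\frac13.$$

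By (6) and (12), $V'(\xi)\le1-(1-o(1))/D$. Substituting in (15) proves (14). All error terms are uniform in $\zeta$.

*Step 5 (Running time).* Take $\varepsilon=(1-32/q)/D$. In case (13), a $(1-\varepsilon)$-approximation is at least $1-(1-16/q)/D$. This exceeds the bound (14), so the approximation decides satisfiability.

We have $\ln(1/\varepsilon)\le\ln\ln n$ and $(1-c)/(1-32/q)\le1-c/2$. Consequently,

$$(1/\varepsilon)^{(1-c)/\varepsilon}\le n^{1-c/2+o(1)}.$$

The alphabet has constant size, so $\log L=O(\log^2n)$. Since $n=\mu^{1+o(1)}$, an algorithm as in the theorem would decide 3-SAT in time $2^{\mu^{1-c/2+o(1)}}$. This contradicts ETH. ∎

### A.7. Proof of Proposition 4.7

For every $c'\in(0,1)$, it is NP-hard to approximate the independence number $\alpha$ of an $N$-vertex graph within $N^{1-c'}$ [15]. Write $j\sim i$ for adjacency.

*Case 1.* Apply Lemma A.1 with $P_i\zeta=\zeta_i$ and $F_i\zeta=\zeta_i+N\sum_{j\sim i}\zeta_j$. The indicator vector of a largest independent set gives $\gamma\ge\alpha/N$.

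For any $\zeta$, the stealthy indices with $\zeta_i>1/N$ form an independent set, and each has $\zeta_i\le1$. The other stealthy indices have total mass at most one. Hence $\alpha\le N\gamma\le\alpha+1\le2\alpha$. Taking $c'=c/2$ proves the claim.

*Case 2.* Use the plant $x[k+1]=a[k]$, with $a=(a_0,\dots,a_N)$, measured state and zero controller. Let $p_a=\|a_0\|^2$. In scenario $i$, choose the static detector so that

$$r_a=\|a_0\|^2+4N^2\|a_i-a_0\|^2+4N^2\sum_{j\sim i}\|a_j\|^2.$$

If two adjacent scenarios $i,j$ are stealthy, then $\|a_0\|\le\|a_j-a_0\|+\|a_j\|\le1/N$, and the value is at most $1/N^2$. Otherwise the stealthy scenarios form an independent set, and the value is at most $\alpha/N$.

Equality is attained by a unit impulse $a_0$, with $a_i=a_0$ on a largest independent set and $a_i=0$ elsewhere. Thus $\gamma=\alpha/N$. ∎
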